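# Uniform learning under growing awareness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grant, Meneghel, and Tourky show that, with conditionally exchangeable data, an individual who updates an imprecise Dirichlet process learns each bounded function of a fixed finite set of actions. This paper determines when learning is uniform over the growing set of actions known for all but a vanishing fraction of the past. For every marginal law and every countable family of $[0,1]$-valued functions, we find the worst-case expected long-run uniform error exactly. For the error over all conceivable events about those actions, averaged in logarithmic time, we find the worst-case long-run expectation up to universal constants. With finitely many consequences, at least two, this average vanishes in probability for every process if and only if the number of such actions is $o(\log t)$. Almost sure convergence is decided by a series test whose critical rate is $\log t/\log\log\log t$.

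## 1 Introduction

A person who learns from experiments seldom fixes her questions in advance. She looks at the evidence first, and then considers whichever plan seems attractive, including plans she discovered along the way. Her assessments therefore need to be accurate for many questions at once.

Grant, Meneghel, and Tourky [2018], henceforth GMT, model an individual who discovers actions and consequences over time. The data are conditionally exchangeable, and so need not be stationary. Their main result, Theorem 4.2, fixes a period $t'$ and a bounded function of the consequences of the actions known at $t'$. It shows that the upper and lower expectations of that function converge to its limiting true expectation. The statement is not uniform in the function or in $t'$, and it gives no rate. Two questions remain:

1. *Uniformity*: which families of functions are learned simultaneously, and how large can the error be for the others?
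2. *Speed of discovery*: how fast can awareness grow before learning fails to keep up?

We answer both in the worst case over conditionally exchangeable processes, keeping GMT's updating rule. We call an action *familiar* if it has been known for all but a prescribed vanishing fraction of the past. The results concern familiar actions.

1. *An exact formula.* Fix the law of one observation and a countable family of $[0,1]$-valued functions. The largest possible expected limit superior of the uniform error equals the infimum, over finite partitions, of the average diameter of a cell (Theorem 4.1). GMT's theorem is the case of one function, for which the infimum is zero.
2. *A rate.* The expected error over all conceivable events, averaged with weights $1/(t+1)$, satisfies a finite-horizon bound. For every marginal law and every discovery path, the limit superior of that bound is sharp up to a universal factor (Theorem 4.4).
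3. *Three thresholds.* Suppose there are finitely many consequences, at least two. The error vanishes for every process exactly when the number of familiar actions is bounded. Its weighted average vanishes in probability for every process exactly when that number is $o(\log t)$. Almost sure convergence of the average requires strictly more, and we give the exact condition (Theorem 4.5).

These results draw on three lines of work. The first studies conditionally exchangeable sequences, introduced by Kallenberg [1988]. Berti, Pratelli, and Rigo [2004] prove the strong law. Their Example 1.2 shows that such a sequence can converge to a point without repeating itself, which is the phenomenon behind the failures of uniformity below. Berti, Mattei, and Rigo [2002] show that empirical and predictive measures merge uniformly if the former converge uniformly. For distribution functions, a discrete marginal suffices [Berti, Pratelli, and Rigo, 2002]. Berti, Crimaldi, Pratelli, and Rigo [2009] and Berti, Pratelli, and Rigo [2018] obtain rates for a fixed class of sets under further hypotheses. Battiston and Cappello [2026] extend the strong law and central limit theorems to a larger class of processes. Here the conditions are necessary as well as sufficient, and the class may grow. For independent or stationary data and a fixed separable class, the corresponding characterization is due to van Handel [2013], and it differs from ours.

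The second concerns vector-valued martingales. Our partition index vanishes when the vector of all the functions is strongly measurable. The link between that property and norm convergence is well established; see Scalora [1961], Stegall [1975], and Saadoune [2012]. Angosto, Cascales, and Rodríguez [2013] study related indices of measurability. The contribution of Theorem 4.1 is the exact value of the error and a process that attains it.

The third concerns the variation of beliefs in repeated games. Neyman [2013] bounds it by entropy. Sandomirskiy [2014] argues state by state, identifies the weight $q\sqrt{\log(1/q)}$ of a state of probability $q$ and the role of nonatomic mass, and obtains lower bounds by splitting at medians. The proof of Theorem 4.4 adapts these ideas to the lag between empirical and predictive distributions.

Sections 2 and 3 recall the model and define the errors. Section 4 states the results, and Section 5 interprets them for a group of experts. Proofs appear in the Appendix.

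## 2 The discovery process

Let $\mathbb A$ be a countable set of actions, $\mathbb C$ a Polish space of consequences, and $W=\mathbb C^{\mathbb A}$. We write $\nu(g)$ for $\int g\,d\nu$. Logarithms are natural.

### 2.1 Underlying stochastic process

The observations $X_1,X_2,\ldots$ take values in $W$. Let $\mathscr G_t=\sigma(X_1,\ldots,X_t)$, with $\mathscr G_0$ trivial. Denote by $p_t$ the conditional law of $X_{t+1}$ given $\mathscr G_t$, and let $m_t=t^{-1}\sum_{k\le t}\delta_{X_k}$.

**Definition 2.1.** The process is *conditionally exchangeable* if, for all $u>t\ge0$, the conditional law of $X_u$ given $\mathscr G_t$ is $p_t$. We write $\mathcal E(P)$ for the class of such processes with $p_0=P$.

Equivalently, $(p_t(g))_{t\ge0}$ is a martingale for every bounded Borel $g$. We use the following result.

**Theorem 2.2** (Berti, Pratelli, and Rigo [2004, Lemma 2.1 and Theorem 2.2]). *For a process in $\mathcal E(P)$ and a bounded Borel $g$, both $p_t(g)$ and $m_t(g)$ converge almost surely to the same random variable $V_g$, and $\mathbb E V_g=P(g)$.*

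### 2.2 Discovery of actions and consequences

A given sequence $A_0\subseteq A_1\subseteq\cdots$ of finite nonempty subsets of $\mathbb A$ records the known actions. In period $t$ the individual sees $X_t|_{A_t}$. The set $\widehat C_t$ consists of a finite nonempty initial set $C_0\subseteq\mathbb C$, all consequences seen so far, and a symbol $\theta_t$ that stands for any other consequence.

Fix a nondecreasing sequence of integers $1\le s_t\le t$ with $s_t/t\to0$. The *familiar actions* in period $t$ are
$$B_t=A_{s_t},$$
and $B_\infty=\bigcup_tB_t$. GMT's theorem corresponds to $s_t=\min\{t,t'\}$. If $s_t\to\infty$, every discovered action eventually becomes familiar.

## 3 The inference problem

### 3.1 Evolution of beliefs

The conceivable states form the set $\widehat S_t=\widehat C_t^{A_t}$, as in Karni and Vierø [2017]. Let $\widehat H_t$ consist of the histories $h\in(\widehat S_t)^t$ with $h_k|_{A_k}=X_k|_{A_k}$ for all $k\le t$. For a fixed $\alpha>0$, GMT's Theorem 3.3 gives the set of predictive distributions
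$$\mathbb P\mid\widehat H_t=\Big\{\frac{\alpha\pi+\sum_{k=1}^t\delta_{h_k}}{\alpha+t}:\ \pi\in\Delta(\widehat S_t),\ h\in\widehat H_t\Big\}.$$
Put
$$\gamma_t=\frac{\alpha+s_t-1}{\alpha+t},$$
which tends to zero.

**Remark 3.1.** The condition $s_t/t\to0$ cannot be dropped. If an action was discovered in period $s\ge1$, the upper and lower probabilities that it yields a given $c\in C_0$ differ by $(\alpha+s-1)/(\alpha+t)$. They cannot both be accurate unless $s/t$ is small.

### 3.2 Errors of assessment

Let $\widetilde{\mathbb C}=\mathbb C\cup\{\theta_0,\theta_1,\ldots\}$. A *test* is a measurable function $g:\widetilde{\mathbb C}^{A}\to[0,1]$, where $A\subseteq B_\infty$ is finite and may depend on $g$. It is *familiar in period $t$* if $A\subseteq B_t$. By restriction of coordinates, a test is a function on $W$, and a familiar test is also a function on $\widehat S_t$.

For a countable family $\mathbb G$ of tests, let $\mathbb G_t$ be its familiar members. With $\sup\emptyset=0$, define
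$$e_t=\sup_{g\in\mathbb G_t}\max_{\rho\in\mathbb P\mid\widehat H_t}|\rho(g)-p_t(g)|,\qquad e_t^\infty=\sup_{g\in\mathbb G_t}\max_{\rho\in\mathbb P\mid\widehat H_t}|\rho(g)-V_g|.$$
The error over *all* conceivable events about familiar actions is
$$D_t=\max_{E\subseteq\widehat C_t^{B_t}}\ \max_{\rho\in\mathbb P\mid\widehat H_t}|\rho(E)-p_t(E)|.$$
Here $\rho(E)$ refers to the marginal of $\rho$ on $B_t$. Likewise, $p_t(E)$ is the predictive probability that $X_{t+1}|_{B_t}$ lies in $E$ once unknown consequences are replaced by $\theta_t$.

## 4 External consistency

### 4.1 Uniform learning

A countable family $\mathbb G$ of tests defines a pseudometric on $W$:
$$d_{\mathbb G}(x,y)=\sup_{g\in\mathbb G}|g(x)-g(y)|.$$
With diameters measured in $d_{\mathbb G}$, set
$$I(P,\mathbb G)=\inf_\Pi\sum_{F\in\Pi}P(F)\operatorname{diam}F,$$
where $\Pi$ ranges over the finite Borel partitions of $W$.

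**Theorem 4.1.** *For every Borel probability $P$ on $W$ and every countable family $\mathbb G$ of tests,*
$$\max_{\mathcal E(P)}\mathbb E\Big[\limsup_te_t\Big]=\max_{\mathcal E(P)}\mathbb E\Big[\limsup_te_t^\infty\Big]=I(P,\mathbb G).$$
*In particular, either error tends to zero almost surely for every process in $\mathcal E(P)$ if and only if $I(P,\mathbb G)=0$.*

If $\mathbb G=\{g\}$, cutting the range of $g$ into short intervals gives $I=0$. After rescaling $g$, this is GMT's Theorem 4.2.

**Corollary 4.2.**

1. *For a countable family $\mathbb G$ of tests, $e_t\to0$ almost surely for every conditionally exchangeable process if and only if $(W,d_{\mathbb G})$ is separable. The same holds for $e_t^\infty$.*
2. *The maximum of $\mathbb E[\limsup_tD_t]$ over $\mathcal E(P)$ is the mass of the nonatomic part of the law of $x|_{B_\infty}$ under $P$.*

**Example 4.3.** Let $\mathbb C=[0,1]$ and fix $a\in B_1$. Every countable family of tests $u(x_a)$, with $u:[0,1]\to[0,1]$ concave, is learned uniformly. Indeed, such functions are $1/\eta$-Lipschitz on $[\eta,1-\eta]$, so $d_{\mathbb G}$ is separable.

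Consider instead the tests $\mathbf 1\{x_a\le r\}$ with $r$ rational, and suppose $x_a$ has a continuous law under $P$. Then $I=1$, so some process in $\mathcal E(P)$ has $\limsup e_t=\limsup e_t^\infty=1$ almost surely. Countability alone therefore does not make GMT's convergence uniform, even for a family that satisfies the classical Glivenko–Cantelli theorem.

### 4.2 Rates of learning

Large errors may recur forever and still be rare. For a sequence $(y_t)$, define the logarithmic average
$$\overline y_T=\frac1{L_T}\sum_{t=1}^T\frac{y_t}{t+1},\qquad L_T=\sum_{t=1}^T\frac1{t+1}\sim\log T.$$
Part 1 of Theorem 4.5 shows why ordinary averages will not do. Let $q_T(x)=P\{y:y|_{B_T}=x|_{B_T}\}$ and, with $\log(1/0)=\infty$, put
$$J_T=\int\min\Bigg\{1,\sqrt{\frac{\log(1/q_T)}{L_T}}\Bigg\}\,dP.$$

**Theorem 4.4.** *Let $P$ be any Borel probability on $W$.*

1. *For every process in $\mathcal E(P)$ and every $T\ge1$,*
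$$\mathbb E\,\overline D_T\le\sqrt3\,\big(J_T+L_T^{-1/2}\big)+\overline\gamma_T.$$
2. *Some process in $\mathcal E(P)$ satisfies*
$$\limsup_T\mathbb E\,\overline D_T\ge\tfrac1{10}\limsup_TJ_T.$$

*Consequently, $\overline D_T\to0$ in probability for every process in $\mathcal E(P)$ if and only if $\log(1/q_T)/\log T\to0$ in $P$-probability.*

The two constants are not claimed to be optimal.

### 4.3 The speed of discovery

We now ask for guarantees that hold whatever the marginal law. Let $T_j=2^{2^j}$.

**Theorem 4.5.** *Suppose $2\le|\mathbb C|<\infty$. Below, "always" means for every conditionally exchangeable process on $W$.*

1. *$D_t\to0$ almost surely always holds if and only if $|B_t|$ is bounded. The same is true of the weaker property that $T^{-1}\sum_{t\le T}D_t\to0$ in probability.*
2. *$\overline D_T\to0$ in probability always holds if and only if $|B_t|=o(\log t)$.*
3. *$\overline D_T\to0$ almost surely always holds if and only if*
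$$\sum_{j\ge1}\exp\Big(-\delta\,\frac{2^j}{|B_{T_j}|}\Big)<\infty\quad\text{for every }\delta>0.\tag{1}$$

Since $\log\log\log T_j\sim\log j$, condition (1) holds when $|B_t|=o(\log t/\log\log\log t)$. It fails when $|B_t|\ge c\log t/\log\log\log t$ for some $c>0$ and all large $t$. Parts 2 and 3 thus have different thresholds.

For comparison, with i.i.d. data the usual variance bound gives $\mathbb ED_t\le\frac12(|\mathbb C|^{|B_t|}/t)^{1/2}+\gamma_t$. Such data allow $|B_t|$ to be a small multiple of $\log t$, with no averaging.

## 5 Merging of opinions

Suppose several experts see the same data and each holds a belief in $\mathbb P\mid\widehat H_t$. By Lemma A.1, their assessments of every familiar test differ by at most $\gamma_t$. This holds along every sample path and at every speed of discovery.

Agreement is therefore much easier to obtain than accuracy. In the second part of Example 4.3, disagreement and ambiguity vanish uniformly. Yet infinitely often all the experts are nearly certain of an event whose true predictive probability is nearly zero. Section 4 identifies when conditional exchangeability excludes this outcome. Its lower bounds concern GMT's rule in the worst case; particular processes, or other rules, may do better.

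# Appendix

## A Proofs of Subsection 4.1

Let $\tau_t\in[0,1]$ be the total variation distance between the laws of $x|_{B_t}$ under $m_t$ and $p_t$. The first lemma reduces the individual's errors to those of the empirical measure.

**Lemma A.1.** *For a test $g$ familiar in period $t$, the numbers $m_t(g)$ and $\rho(g)$, $\rho\in\mathbb P\mid\widehat H_t$, lie in one interval of length $\gamma_t$. Moreover,*
$$\tau_t-2\gamma_t\le D_t\le\tau_t+\gamma_t.$$

*Proof.* For $k\ge s_t$, every consistent history has $h_k|_{B_t}=X_k|_{B_t}$. Hence each of the numbers equals $(\alpha+t)^{-1}\sum_{k=s_t}^tg(X_k)$ plus a term in $[0,\gamma_t]$.

On a fixed sample path, each event in the definition of $D_t$ gives a familiar indicator test. This proves the upper bound on $D_t$.

For the lower bound, $\tau_t=m_t(Y)-p_t(Y)$, where $Y\subseteq\mathbb C^{B_t}$ is the finite set of profiles to which $m_t$ gives more mass than $p_t$. Let $E$ consist of those members of $Y$ seen in periods $s_t,\ldots,t$. It is a conceivable event involving only known consequences, and $m_t(Y\setminus E)\le(s_t-1)/t\le\gamma_t$. Thus $\rho(E)-p_t(E)\ge\tau_t-2\gamma_t$. ∎

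We next localize the index $I=I(P,\mathbb G)$. For a finite Borel partition $\Pi$, let $w_\Pi=\sum_{F\in\Pi}(\operatorname{diam}F)\mathbf 1_F$. Refining $\Pi$ lowers $w_\Pi$. Choose a refining sequence of partitions along which $P(w_\Pi)\to I$, and let $w$ be the pointwise limit of these functions. Then $P(w)=I$.

For a Borel set $F$, refine each partition in the sequence by $\{F,F^c\}$. Passing to the limit gives
$$I\le\int_F\min\{w,\operatorname{diam}F\}\,dP+\int_{F^c}w\,dP.$$
Therefore
$$w\le\operatorname{diam}F\quad P\text{-almost everywhere on }F.\tag{2}$$
Applied to singletons, (2) shows that $P$ is nonatomic on $W_+=\{w>0\}$.

For $0<\eta<1$, an *$\eta$-jump* is a triple $(K,K',g)$ of Borel sets $K'\subseteq K$ and a test $g\in\mathbb G$ such that
$$P(K')=\eta P(K)>0,\qquad\inf_{K'}g-P(g\mid K)\ge\sup_Kw-2\eta.$$

**Lemma A.2.** *Let $F\subseteq W_+$ be Borel with $P(F)>0$. There are finitely many $\eta$-jumps whose sets $K$ are disjoint, lie in $F$, and have total probability at least $P(F)/2$.*

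*Proof.* We first find one jump. Shrink $F$ to a nonnull set on which the oscillation of $w$ is less than $\eta$. As $\mathbb G$ is countable, we can delete a null set so that every $g\in\mathbb G$ lies, everywhere on $F$, between its essential infimum and essential supremum on $F$.

Put $r=\sup_Fw$. By (2), $\operatorname{diam}F>\max\{0,r-\eta\}$. So there are $g\in\mathbb G$ and $0\le u<v$, with $v-u>r-\eta$, such that $F\cap\{g>v\}$ and $F\cap\{g<u\}$ are nonnull. By nonatomicity, these sets contain nonnull subsets $K'$ and $K''$, respectively, with probabilities in the ratio $\eta:(1-\eta)$. For $K=K'\cup K''$ we have $P(g\mid K)\le u+\eta$. Hence $(K,K',g)$ is an $\eta$-jump.

This argument applies to every nonnull Borel subset of the original $F$. A maximal disjoint family of such sets $K$ is therefore countable and covers $F$ up to a null set. Take a large enough finite subfamily. ∎

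**Proof of Theorem 4.1.** *Upper bound.* Fix a finite Borel partition $\Pi$. Each $g\in\mathbb G$ is the sum of its cellwise infimum and a function between $0$ and $w_\Pi$. Hence, for $u\ge t$,
$$\sup_{g\in\mathbb G}|m_t(g)-p_u(g)|\le\sum_{F\in\Pi}|m_t(F)-p_u(F)|+\max\{m_t(w_\Pi),p_u(w_\Pi)\}.$$
By Theorem 2.2, the right side tends almost surely to $V_{w_\Pi}$ as $t\to\infty$, uniformly in $u\ge t$. Take $u=t$, or let $u\to\infty$, and apply Lemma A.1. Both limits superior are at most $V_{w_\Pi}$. Now take expectations and the infimum over $\Pi$.

*Construction of a maximizer.* We build refining finite partitions $\Pi_t$ in stages. Put $t_0=1$ and $\Pi_1=\{W_+,W\setminus W_+\}$.

At stage $n\ge1$, apply Lemma A.2 with $\eta_n=1/(n+1)$ to each nonnull cell of $\Pi_{t_{n-1}}$ inside $W_+$. Choose
$$t_n\ge n^4+n(t_{n-1}+1)$$
so large that the finitely many tests obtained belong to $\mathbb G_{t_n}$. For $t_{n-1}<t<t_n$, let $\Pi_t$ consist of the sets $K$ of this stage and the remainders of the old cells. To get $\Pi_{t_n}$, further split each $K$ into $K'$ and $K\setminus K'$.

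Let $X_1$ have law $P$, and define the process by
$$p_t=P(\,\cdot\mid F_t),$$
where $F_t$ is the cell of $\Pi_t$ containing $X_t$. Predictive rules built from refining partitions appear in Berti, Dreassi, Pratelli, and Rigo [2021]. Almost surely, the cells $F_t$ are nonnull and decreasing. With $F_0=W$,
$$\mathbb E[p_{t+1}\mid\mathscr G_t]=\sum_{F\in\Pi_{t+1}}P(F\mid F_t)\,P(\,\cdot\mid F)=p_t.$$
So the process belongs to $\mathcal E(P)$.

*Lower bound.* Let $E_n\in\mathscr G_{t_n}$ be the event that $F_{t_n}$ is one of the sets $K'$ of stage $n$. On $\{X_1\in W_+\}$, its conditional probability given $\mathscr G_{t_{n-1}}$ is at least $\eta_n/2$. By Lévy's conditional Borel–Cantelli lemma, $E_n$ occurs infinitely often, almost surely on that event.

Given $F_{t_{n-1}+1}=K$, the observations in periods $t_{n-1}+2,\ldots,t_n$ are i.i.d. with law $P(\cdot\mid K)$. There are at least $n^4$ of them, and they form at least a fraction $1-1/n$ of the sample. By Chebyshev's inequality, the test $g$ attached to $K$ satisfies
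$$|m_{t_n}(g)-P(g\mid K)|\le2/n$$
except with probability at most $n^{-2}$. Almost surely there are only finitely many exceptions.

On $E_n$, every $p_u$ with $u\ge t_n$ is concentrated on $K'$. Thus $p_{t_n}(g)$ and $V_g$ are at least $\inf_{K'}g$, while $p_{t_n}(w)\le\sup_Kw$. For all large $n$ at which $E_n$ occurs,
$$\min\{e_{t_n},e_{t_n}^\infty\}\ge p_{t_n}(w)-2\eta_n-2/n-\gamma_{t_n}.$$
Both limits superior are therefore at least $V_w$ on $\{X_1\in W_+\}$. Off that event, $V_w=0$. Finally, $\mathbb EV_w=P(w)=I$. ∎

**Proof of Corollary 4.2.** 1. If $d_{\mathbb G}$ is separable, countably many balls of any given radius cover $W$. These balls are Borel because $\mathbb G$ is countable. Finitely many of them carry almost all of $P$, so $I(P,\mathbb G)=0$ for every $P$.

For the converse we use the standard perfect set argument. If $d_{\mathbb G}$ is not separable, there is $\eta>0$ such that $W$ is not a countable union of sets of diameter at most $\eta$. Give $W$ a finer Polish topology, with the same Borel sets, that makes every $g\in\mathbb G$ continuous [Kechris, 1995, Theorem 13.11]. Remove all open sets that are countable unions of sets of diameter at most $\eta$. By the Lindelöf property, the removed set is itself such a union. The remainder $Z$ is thus closed and nonempty, and each nonempty relatively open subset of $Z$ has diameter greater than $\eta$.

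By continuity of the tests, each such subset contains the closures of two nonempty relatively open sets at $d_{\mathbb G}$-distance greater than $\eta$ from each other. They can be taken arbitrarily small in a complete compatible metric. Iterating gives a continuous image of $\{0,1\}^{\mathbb N}$ in which distinct sequences have images more than $\eta$ apart. Let $P$ be the image of fair coin tossing. Every nonnull set has diameter greater than $\eta$, so $I(P,\mathbb G)\ge\eta$. Theorem 4.1 now gives both directions.

2. Fix a countable algebra generating the Borel sets of $\mathbb C$. Let $\mathbb G$ consist of the indicators of finite unions of rectangles with sides in this algebra, over finite subsets of $B_\infty$. Total variation can be computed on a generating algebra, so $e_t-D_t\to0$ by Lemma A.1. Moreover, $d_{\mathbb G}(x,y)$ equals $0$ if $x|_{B_\infty}=y|_{B_\infty}$ and equals $1$ otherwise. Hence $I(P,\mathbb G)$ is one minus the total mass of the atoms of $x|_{B_\infty}$. ∎

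## B Proofs of Subsection 4.2

We need two lemmas. The first bounds the cumulative error on one event. The second turns a martingale of probability measures into a process whose empirical measure lags behind it.

**Lemma B.1.** *Take a process in $\mathcal E(P)$ and a Borel set $F$ with $q=P(F)>0$. Let $u_t(F)=q^{-1}\mathbb E\,(m_t(F)-p_t(F))^+$. Then $u_t(F)\le1$ and*
$$\sum_{t\ge1}\frac{u_t(F)^2}{t+1}\le3\Big(1+\log\frac1q\Big).$$

*Proof.* Write $\ell=\log(1/q)$, $M_t=p_t(F)$, and $\widetilde M_t=t^{-1}\sum_{k=0}^{t-1}M_k$. The variables $m_t(F)$, $M_t$, and $\widetilde M_t$ are nonnegative with mean $q$. Hence $u_t(F)\le1$ and $u_t(F)\le u_t'+u_t''$, where
$$u_t'=\frac{\mathbb E|m_t(F)-\widetilde M_t|}{2q},\qquad u_t''=\frac{\mathbb E|M_t-\widetilde M_t|}{2q}.$$

The martingale differences $\mathbf 1_F(X_k)-M_{k-1}$ have variance at most $q$, so $(u_t')^2\le\min\{1,1/(4tq)\}$. Splitting the sum at $N=\lceil1/q\rceil$ gives
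$$\sum_{t\ge1}\frac{(u_t')^2}{t+1}\le\log N+\frac1{4qN}\le\ell+1.$$

Next let $\lambda_t=\mathbb E[(M_t/q)\log(M_t/q)]\in[0,\ell]$ and $\widetilde\lambda_t=t^{-1}\sum_{k=0}^{t-1}\lambda_k$. For $k<t$, regard $M_t/q$ and $M_k/q$ as probability densities on the underlying sample space. By the martingale property, the relative entropy of the first with respect to the second is $\lambda_t-\lambda_k$. Pinsker's inequality gives
$$\frac{\mathbb E|M_t-M_k|}{2q}\le\sqrt{\frac{\lambda_t-\lambda_k}2}.$$
Averaging over $k$ and using concavity, $(u_t'')^2\le(\lambda_t-\widetilde\lambda_t)/2$. Since $(\lambda_t-\widetilde\lambda_t)/(t+1)=\widetilde\lambda_{t+1}-\widetilde\lambda_t$, we obtain $\sum_t(u_t'')^2/(t+1)\le\ell/2$.

Minkowski's inequality bounds the required sum by $(\sqrt{\ell+1}+\sqrt{\ell/2})^2\le3(1+\ell)$. ∎

For $k\ge1$, *epoch $k$* consists of the periods $2^{k-1}<t\le2^k$. Let $\xi_1,\xi_2,\ldots$ be independent fair signs. Starting from $\nu_0=P$, define probability measures by
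$$d\nu_k=(1+\xi_kf_k)\,d\nu_{k-1}.\tag{3}$$
Here $f_k:W\to[-1,1]$ is a Borel function of $x|_{B_{2^{k-1}}}$, is determined by $\xi_1,\ldots,\xi_{k-1}$, and satisfies $\nu_{k-1}(f_k)=0$. Given the signs, draw the observations independently: $X_1$ from $P$, and those of epoch $k$ from $\nu_k$.

Let $\widetilde\nu_{k-1}$ be the average of the laws used in periods $1,\ldots,2^{k-1}$. Put
$$y_k=(\nu_{k-1}-\widetilde\nu_{k-1})(\operatorname{sgn}f_k),\qquad z_k=\nu_{k-1}(|f_k|),$$
with $\operatorname{sgn}0=0$. Both are determined by $\xi_1,\ldots,\xi_{k-1}$.

**Lemma B.2.** *This process belongs to $\mathcal E(P)$. There are random variables $R_k\ge0$ with $\sum_k\mathbb ER_k<\infty$ such that*
$$\sum_{t\in\text{epoch }k}\frac{\tau_t}{t+1}\ge\frac{|y_k+\xi_kz_k|}4-R_k.$$

*Proof.* Every observation has law $P$. Let $t$ be in epoch $k$, counting $t=1$ as epoch $0$. The signs after $\xi_k$ are independent of $(X_1,\ldots,X_t,\xi_1,\ldots,\xi_k)$. By (3), every later observation has conditional law $\mathbb E[\nu_k\mid\mathscr G_t]$ given $\mathscr G_t$. This proves the first claim and identifies $p_t$.

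Fix $k\ge1$. The function $\phi=(1+\operatorname{sgn}f_k)/2$ has at most $2^{k-1}$ possible realizations. For a signed measure $\nu$, let $\|\nu\|$ be the maximum of $|\nu(\phi)|$ over this deterministic list. Then $\tau_t\ge\|p_t-m_t\|$ in epoch $k$, and
$$\|\nu_k-\widetilde\nu_{k-1}\|\ge|y_k+\xi_kz_k|/2.$$
By Hoeffding's lemma and the usual bound on a finite maximum, the centered empirical measure of $n$ independent observations has expected seminorm at most $\sqrt{k/n}$.

Let $t=2^{k-1}+n$ lie in epoch $k$, and let $m'$ be the empirical measure of the last $n$ observations. As $m'$ is $\mathscr G_t$-measurable, Jensen's inequality gives $\mathbb E\|p_t-m'\|\le\mathbb E\|\nu_k-m'\|$. Hence $\mathbb E\|p_t-\nu_k\|\le2\sqrt{k/n}$.

Given the signs, $m_t$ has mean $\nu_k-(2^{k-1}/t)(\nu_k-\widetilde\nu_{k-1})$. It follows that
$$\tau_t\ge\frac{2^{k-1}}t\|\nu_k-\widetilde\nu_{k-1}\|-R_t',$$
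where $R_t'\ge0$ and $\mathbb ER_t'\le3\sqrt{k/n}$. Divide by $t+1$ and sum over the epoch. The result follows from
$$\sum_t\frac{2^{k-1}}{t(t+1)}\ge\frac12-2^{1-k},\qquad\sum_t\frac{\mathbb ER_t'}{t+1}\le6\sqrt{k\,2^{1-k}}.\qquad∎$$

**Proof of Theorem 4.4.** 1. Let $F$ range over the countably many nonnull fibers of the map $x\mapsto x|_{B_T}$. For $t\le T$,
$$\tau_t\le\sum_F(m_t(F)-p_t(F))^++m_t\{q_T=0\}.$$
Thus $\mathbb E\tau_t\le\sum_FP(F)u_t(F)+P\{q_T=0\}$. By Lemma B.1 and the Cauchy–Schwarz inequality, the logarithmic average of $u_t(F)$ is at most
$$\min\Bigg\{1,\sqrt{\frac{3(1+\log(1/P(F)))}{L_T}}\Bigg\}.$$
Summing gives $\mathbb E\overline\tau_T\le\sqrt3(J_T+L_T^{-1/2})$. Apply Lemma A.1.

2. Choose horizons $U_j\ge2$ along which $J_{U_j}\to\limsup_TJ_T$. Put $n_j=\lceil\log_2U_j\rceil$ and $n_0=0$, and take the horizons so sparse that $n_j\ge j\,16^{n_{j-1}}$. Stage $j$ consists of the epochs $n_j<k\le2n_j$. Outside the stages, set $f_k=0$.

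Fix $j$, and write $n=n_j$ and $Q=4^{n_{j-1}}$. At the start of the stage, $\nu_n\le QP$, and $Q/\sqrt n\le j^{-1/2}$. For a nonnull set $F$, put
$$\varepsilon_F=\min\Big\{1,\sqrt{\log(1/P(F))/(2n)}\Big\},$$
and put $\varepsilon_F=0$ for a null set.

Along refining finite partitions of $\mathbb C^{B_{U_j}}$ that separate points, the probability of the cell containing $x$ decreases to $q_{U_j}(x)$. Also $L_{U_j}\le2n$. By monotone convergence there is a finite partition $\Pi$ of $W$, depending only on $x|_{B_{U_j}}$, such that
$$\sum_{F\in\Pi}\varepsilon_FP(F)\ge\sqrt{\frac{L_{U_j}}{2n}}\,J_{U_j}-\frac1j.\tag{4}$$

In each epoch $k$ of the stage, choose numbers $\sigma_F\in[-1,1]$, all but at most one of modulus one, with
$$\sum_{F\in\Pi}\sigma_F\varepsilon_F\nu_{k-1}(F)=0.$$
To find them, raise the numbers continuously from $-1$ to $1$, one at a time, until the sum vanishes. Set $f_k=\sum_F\sigma_F\varepsilon_F\mathbf 1_F$.

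By (3), $\mathbb E\nu_k(F)^2\le(1+\varepsilon_F^2)\,\mathbb E\nu_{k-1}(F)^2$. So, for $n\le k\le 2n$,
$$\mathbb E\nu_k(F)^2\le Q^2P(F)^2e^{n\varepsilon_F^2}\le Q^2P(F)^{3/2}.$$
Since $\sqrt q\log(1/q)\le1$ on $(0,1]$, in every epoch of the stage
$$\mathbb E\max_F\varepsilon_F\nu_{k-1}(F)\le Q\Big(\sum_F\varepsilon_F^2P(F)^{3/2}\Big)^{1/2}\le\frac Q{\sqrt n}.$$
As $\mathbb E\nu_{k-1}(F)=P(F)$, this yields $\mathbb Ez_k\ge\sum_F\varepsilon_FP(F)-j^{-1/2}$.

The sign $\xi_k$ is fair and independent of $(y_k,z_k)$, so $\mathbb E|y_k+\xi_kz_k|\ge\mathbb Ez_k$. Lemma B.2 now gives
$$L_{4^n}\,\mathbb E\overline\tau_{4^n}\ge\frac n4\Big(\sum_F\varepsilon_FP(F)-j^{-1/2}\Big)-\sum_k\mathbb ER_k.$$
We have $L_{4^n}\sim2n\log2$ and $L_{U_j}\sim n\log2$. By (4) and Lemma A.1,
$$\limsup_T\mathbb E\overline D_T\ge\frac1{8\sqrt{2\log2}}\limsup_TJ_T,$$
and this constant exceeds $1/10$.

The final assertion of the theorem follows because, for uniformly bounded variables, convergence to zero in probability and in mean are equivalent. ∎

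## C Proof of Subsection 4.3

By Lemma A.1 we may replace $D_t$ by $\tau_t$. For the lower bounds, label two consequences $-1$ and $1$, and let $P_*$ be the fair product measure on $\{-1,1\}^{\mathbb A}$. Write $a_j=|B_{T_j}|$ and $r_j=2^j/a_j$. The next lemma selects stages at which many new actions are available.

**Lemma C.1.** *If $\sum_je^{-\delta r_j}=\infty$ for some $\delta>0$, there is a set of indices $\mathcal J$ such that $\sum_{j\in\mathcal J}e^{-\delta r_j/2}=\infty$, $r_j\le j$ on $\mathcal J$, and $a_j\ge2a_i$ whenever $i<j$ belong to $\mathcal J$.*

*Proof.* If $(r_j)$ has a bounded subsequence, a sufficiently sparse part of that subsequence works.

Otherwise $r_j\to\infty$. Group the indices by the value of $\lfloor\log_2a_j\rfloor$. The groups are intervals. If $i$ is the first index of a group and $i+u$ is in the same group, then
$$r_{i+u}\ge2^{u-1}r_i\ge(u+1)r_i/2.$$
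Each group therefore contributes a finite amount to the series, and at most $2e^{-\delta r_i/2}$ when $i$ is large. Hence the sum of $e^{-\delta r_i/2}$ over first indices diverges.

Keep either the even or the odd values of $\lfloor\log_2a_i\rfloor$, whichever preserves divergence. Then discard the indices with $r_i>i$, whose total contribution is finite. ∎

**Proof of Theorem 4.5.** 1. If $|B_t|$ is bounded, then $\mathbb C^{B_\infty}$ is finite and Corollary 4.2 applies.

Otherwise, use (3) with $P=P_*$. In infinitely many epochs, take $f_k$ to be the coordinate of an action in $B_{2^{k-1}}$ not used before. Take $f_k=0$ in the rest. In the chosen epochs $y_k=0$ and $z_k=1$, so Lemma B.2 gives
$$2^{-k}\sum_{t\le2^k}\tau_t\ge\frac18-\frac{R_k}2.$$
Since $R_k\to0$ almost surely, both properties fail.

2. The entropy of $x|_{B_T}$ is at most $|B_T|\log|\mathbb C|$. By Jensen's inequality, $J_T\le(|B_T|\log|\mathbb C|/L_T)^{1/2}$ for every $P$. Under $P_*$, we have $q_T=2^{-|B_T|}$ almost everywhere. Both directions follow from Theorem 4.4.

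3. *Sufficiency.* Fix $j$ and $1\le v<T_j$. Under its regular conditional law given $\mathscr G_v$, the process $(X_{v+u})_{u\ge1}$ almost surely belongs to $\mathcal E(p_v)$ and has predictive distributions $p_{v+u}$. Let $\tau_u'$ be the total variation distance between its empirical and predictive laws on $\mathbb C^{B_{T_j}}$. Applying Lemma B.1 to each profile, and then Jensen's inequality, gives
$$\sum_{u\ge1}\frac{\mathbb E[\tau_u'\mid\mathscr G_v]^2}{u+1}\le3(1+a_j\log|\mathbb C|).$$
For $v<t\le T_j$ we have $\tau_t\le\tau_{t-v}'+v/t$. Also $\sum_{t>v}v^2/t^3\le1/2$. With $\kappa=7+6\log|\mathbb C|$, it follows that
$$\sum_{v<t\le T_j}\frac{\mathbb E[\tau_t\mid\mathscr G_v]^2}{t+1}\le\kappa a_j.\tag{5}$$

Fix $0<\eta<1$ and put $b=\lceil\kappa a_j/\eta^2\rceil$. Divide epochs $1,\ldots,2^j$ into $N=\lceil2^j/b\rceil$ consecutive blocks of at most $b$ epochs. Let $Y_i$ be the sum of $\tau_t/(t+1)$ over block $i$.

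The weights in an epoch sum to at most one, so $0\le Y_i\le b$. By (5) and the Cauchy–Schwarz inequality, the conditional mean of $Y_i$ at the start of its block is at most $\sqrt{\kappa a_jb}\le\eta b$. Azuma's inequality gives
$$\Pr\Big(\sum_iY_i>2\eta Nb\Big)\le e^{-\eta^2N/2}\le e^{-\eta^4r_j/(4\kappa)}.$$
By (1), these probabilities are summable in $j$. Condition (1) also forces $r_j\to\infty$, so $Nb\le2^{j+1}$ for large $j$. Almost surely, therefore,
$$\sum_{t\le T_j}\frac{\tau_t}{t+1}\le1+4\eta2^j$$
for all large $j$. For $T_{j-1}<T\le T_j$ we have $L_T\ge L_{T_{j-1}}\sim2^{j-1}\log2$. Thus $\limsup_T\overline\tau_T\le8\eta/\log2$ almost surely. Let $\eta$ decrease to zero along a sequence.

*Necessity.* Suppose the series diverges for some $\delta$, which we may take in $(0,1]$. Take $\mathcal J$ from Lemma C.1. For $j\in\mathcal J$, put
$$n=\lceil\delta r_j/2\rceil,\qquad d=\lfloor\delta2^j/(8n)\rfloor.$$
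Then $n\le j$, $d\le a_j/4$, and $a_j\ge2^j/j$. After dropping finitely many indices,
$$n+d\le a_j/2,\qquad n(d+1)\le2^j,\qquad nd\ge\delta2^j/8-j.\tag{6}$$
At least $a_j/2$ actions in $B_{T_j}$ were not available at earlier stages of $\mathcal J$. Choose $n+d$ of them, and call their coordinates $c_1,\ldots,c_n$ and $\chi_1,\ldots,\chi_d$. Define
$$G_0=W,\qquad G_l=\{c_1=\cdots=c_l=1\},\qquad N_l=G_{l-1}\cap\{c_l=-1\}.$$

Use (3) with $P=P_*$. Beginning in epoch $2^j+1$, run $n$ rounds of $d+1$ epochs each. In round $l$, the successive functions $f_k$ are
$$\chi_1\mathbf 1_{N_l},\ \ldots,\ \chi_d\mathbf 1_{N_l},\quad c_l\mathbf 1_{G_{l-1}}.$$
By (6), the stage ends by epoch $2^{j+1}$. In epochs outside all stages, set $f_k=0$.

We check that these functions are centered. On $G_{l-1}$, every factor in (3) from an earlier round of this stage is constant. So before round $l$, the density with respect to $P_*$ depends, on $G_{l-1}$, only on coordinates used in earlier stages. In particular, $G_l$ and $N_l$ have equal mass when the round begins.

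Before step $i\le d$ of the round, no density has depended on $\chi_i$ on $N_l$. The function $\chi_i\mathbf 1_{N_l}$ therefore has mean zero under every earlier measure. It is thus admissible in (3), and $y_k=0$. These $d$ steps preserve the masses of $G_l$ and $N_l$, so the last function of the round is centered as well.

Call stage $j$ *successful* if the last sign of each of its $n$ rounds equals $1$. Successes at different stages are independent, and their probabilities satisfy $2^{-n}\ge\frac12e^{-\delta r_j/2}$. By Lemma C.1 and the second Borel–Cantelli lemma, almost surely infinitely many stages succeed.

In a successful stage, $G_{l-1}$ has mass one at the start of round $l$, by induction on $l$. Hence $z_k=1/2$ in the first $d$ epochs of every round. Lemma B.2 gives
$$L_{T_{j+1}}\overline\tau_{T_{j+1}}\ge\frac{nd}8-\sum_kR_k.$$
The last sum is almost surely finite, and $L_{T_{j+1}}\sim2^{j+1}\log2$. By (6),
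$$\limsup_T\overline\tau_T\ge\frac{\delta}{128\log2}>0\quad\text{almost surely.}\qquad∎$$
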